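\documentclass[onecolumn,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem*{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Local Plasticity Needs Neural Variability to Be More Robust than Hebb's Rule under Synaptic Turnover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neural noise can make associative memories robust, but is it needed? We consider $N$ neurons that rehearse $\alpha N$ random patterns while their synapses are erased at random. The neural dynamics and the plasticity rule are arbitrary, except that a synapse sees the patterns only at its own two neurons and the weight norms stay within an exponential range. Robustness is measured by the fraction of pattern bits destabilized by a Gaussian weight perturbation of fixed relative size. We prove that no such network improves on Hebb's rule by a fixed amount unless, within a fixed number of synaptic lifetimes, the deviations of its activity from the patterns carry of order $N^2$ bits about those patterns. For small perturbations this order is optimal at every $\alpha<2$. In noiseless binary neurons the deviations are recall errors, so a better-than-Hebbian network must err at a rate at least of order $1/(M\ln M)$, where $M$ is the number of rehearsals per pattern per synaptic lifetime. With noisy binary neurons and $\alpha<1$, a delta rule started from the projection weights keeps every pattern exactly stable, with a finite margin, for superpolynomially many lifetimes when $M$ is only a power of $\ln N$.
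\end{abstract}

\maketitle

Synapses are continually formed and eliminated, and many memories outlast them \cite{Kasai,Mongillo}. On a much shorter timescale, a neuron responds differently to each repetition of a stimulus \cite{Faisal}. Kurikawa and Kaneko \cite{KK} recently proposed that this fast variability is required for coping with slow synaptic noise. Their evidence is a mean-field theory of one learning rule storing one pattern, together with simulations of up to twenty patterns. To decide whether variability is required, one must exclude every rule that might do without it.

Earlier work shows that noise can help. Training with noise enlarges basins and margins \cite{GSW,Rubin}, response variability protects against multiplicative synaptic noise \cite{Basalyga}, and noise can rehearse unused memories \cite{Wei}. The rule-independent bounds on memory maintenance that we know concern other resources, such as the size of compensatory plasticity \cite{Raman} or dissipation \cite{Tanabe}. Hebbian rules are optimal within restricted families that use no feedback \cite{Dayan}, whereas error feedback allows far better storage \cite{Diederich,Gardner}. Baldi and Sadowski \cite{Baldi} viewed such feedback as a communication channel and compared the rates of particular algorithms. We know of no lower bound on what this channel must carry in an associative memory.

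Here we prove such a bound at extensive load. Unless the fluctuations of neural activity supply a constant amount of information per synapse, again and again as the synapses are replaced, Hebb's rule is asymptotically optimal among all local rules. This forces a robust network of noiseless binary neurons to make recall errors. It also shows that excessive noise destroys any advantage over Hebb's rule. We then prove that simple noisy networks match the order of the bound and can keep their memories exactly stable.

We consider $N$ neurons and $P=\lfloor\alpha N\rfloor$ independent uniform patterns $\xi^\mu\in\{\pm1\}^N$. We write $\xi$ for the $N\times P$ pattern matrix and $\xi_i$ for its $i$th row. Each pattern may come with an input $\eta^\mu\in\mathbb R^N$. At step $t$, pattern $\mu_t$ is rehearsed and the network produces an activity $x(t)\in\mathbb R^N$ by any mechanism whatever. Its deviation from the pattern is
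\begin{equation}
d_i(t)=1-\xi_i^{\mu_t}x_i(t).
\end{equation}
Each synapse has a state $\psi_{ij}$ in an arbitrary space, and this state determines its weight $J_{ij}$. We set $J_{ii}=0$. The state is updated by any measurable rule of the form
\begin{equation}
\psi_{ij}(t+1)=\Psi_{ij,t}\bigl(\psi_{ij}(t),\,\xi_i^{\mu_t},\,\xi_j^{\mu_t},\,d(t),\,\omega\bigr).
\label{rule}
\end{equation}
The variable $\omega$ is independent of $\xi$. It contains the schedule, the inputs, any synaptic noise, and the turnover events defined below. A synapse thus knows the activities and targets of its own two neurons, and it may also use the deviations of all other neurons. This covers Hebbian, perceptron and metaplastic rules, the error-corrective term $(\xi_i-x_i)x_j$ of Ref.~\cite{KK}, and rules gated by a global error signal.

Slow synaptic noise enters through turnover. After each step, each synapse is independently replaced with probability
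\begin{equation}
\lambda=1/(MP),
\end{equation}
and its new state depends only on $\omega$. A synaptic lifetime is therefore $MP$ steps, or $M$ rehearsals per pattern, where $M\ge2$ is an integer. The initial states may depend on $\xi$ in any way.

Following Ref.~\cite{KK}, we test structural robustness by freezing the weights, removing the neural noise, and perturbing the connectivity. The stability factors and squared row norms are
\begin{equation}
s_i^\mu=\xi_i^\mu\Bigl(\sum_jJ_{ij}\xi_j^\mu+\eta_i^\mu\Bigr),\qquad R_i=\sum_jJ_{ij}^2 .
\end{equation}
We add independent $\mathcal N(0,p^2R_i/(N-1))$ variables to the weights. The expected fraction of unstable bits is then
\begin{equation}
\mathcal E_p=\frac1{NP}\sum_{i,\mu}Q\!\left(\frac{s_i^\mu}{p\sqrt{R_i}}\right),
\end{equation}
where $Q$ is the upper tail of the standard Gaussian and terms with $R_i=0$ count as $1/2$. For Hebb's rule without inputs, $s_i^\mu/\sqrt{R_i}$ is asymptotically $\mathcal N(\alpha^{-1/2},1)$. Hence $\E\,\mathcal E_p$ tends to
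\begin{equation}
\mathcal E_p^{\rm H}=Q\!\left(\frac1{\sqrt{\alpha(1+p^2)}}\right),
\end{equation}
which stays positive as $p\to0$. In contrast, weights with a margin $s_i^\mu\ge\kappa\sqrt{R_i}>0$ give $\mathcal E_p\le Q(\kappa/p)$, and such weights exist for all $\alpha<2$ \cite{Gardner,ST}.

We measure variability by the information that the deviations have carried about the patterns during the last $k$ lifetimes. In nats, this is
\begin{equation}
\mathcal I_k(t)=I\bigl(\xi\,;\,\{d(t')\}_{t-kMP\le t'<t}\ \big|\ \omega\bigr).
\end{equation}

\begin{theorem}[Variability is necessary]
For all $\alpha,p,\varepsilon>0$ there are $\delta>0$ and integers $k,N_0$ with the following property. Let $N\ge N_0$, $M\ge2$ and $t\ge kMP$. In any network of the above form with all $R_i(t)\in\{0\}\cup[e^{-N},e^N]$,
\begin{equation}
\E\,\mathcal E_p(t)<\mathcal E_p^{\rm H}-\varepsilon
\quad\Longrightarrow\quad
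\mathcal I_k(t)>\delta N^2 .
\label{main}
\end{equation}
\end{theorem}

The constants do not depend on the rule, the neural dynamics, the initial weights, or $M$. The value $\mathcal E_p^{\rm H}$ cannot be raised. Indeed, clamp the activity so that $d=0$, rehearse cyclically, and let each synapse sum the first $P$ products $\xi_i^\mu\xi_j^\mu$ that it sees. This network approaches $\mathcal E_p^{\rm H}$ as $M\to\infty$.

Theorem 1 also constrains the distribution of stability factors. Take $\eta=0$ and suppose that $\mathcal I_k=o(N^2)$ for each fixed $k$. The fraction of factors with $s_i^\mu\le\kappa\sqrt{R_i}$ is at least $\mathcal E_p-Q(\kappa/p)$. Taking $p$ small shows that its expectation is at least $Q(\alpha^{-1/2})-o(1)$ for every $\kappa>0$. Without informative fluctuations, no rule can open a gap above the marginal boundary.

The mechanism is that a newborn synapse has direct access to only two rows of $\xi$. Whatever else it learns about interference between memories must arrive through $d$. Appendix 1 uses this to reduce Theorem 1 to a static statement, which Appendix 2 proves.

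\begin{proposition}
For all $\alpha,p,\varepsilon>0$ there are $\delta_0>0$ and $N_0$ such that the following holds for $N\ge N_0$. Let $Y$ be any random variable with $I(\xi;Y)\le\delta_0N^2$. Suppose that $\eta$ is a function of $Y$, and that
\[
J_{ij}=f_{ij}(\xi_i,\xi_j,Y),\qquad J_{ii}=0,\qquad R_i\le1 .
\]
Then $F=(NP)^{-1}\sum_{i,\mu}Q(s_i^\mu/p)$ satisfies $\E F\ge\mathcal E_p^{\rm H}-\varepsilon$.
\end{proposition}

If $Y$ were absent, the terms of $s_i^\mu$ would be independent given $\xi_i$. Their sum would have a Gaussian spread, and Bessel's inequality would limit its mean. The difficulty is that $\delta_0N^2$ nats suffice to give many individual neurons nearly optimal weights. We must show that the same information cannot serve all the neurons at once, even when the $f_{ij}$ are discontinuous and $J$ has outlying singular values.

The bound translates into inequalities between observable quantities.

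\begin{corollary}
In the setting of Theorem 1, suppose that $\E\,\mathcal E_p(t)<\mathcal E_p^{\rm H}-\varepsilon$. There is $c=c(\alpha,p,\varepsilon)>0$ such that the following hold, with averages taken over neurons and over the last $k$ lifetimes.

(i) If $x_i\in\{\pm1\}$, the average probability $q$ that $x_i\neq\xi_i^{\mu_t}$ satisfies $q\ge c/(M\ln M)$.

(ii) Let $x_i=\bar x_i+\sqrt{D_n}\,\zeta_i$ with $D_n>0$. Here $\bar x_i\in[-1,1]$ is determined by $\xi$, $\omega$ and the past, and the $\zeta_i$ are fresh independent standard Gaussians. Then the average overlap $m=\E\,\xi_i^{\mu_t}x_i$ satisfies $1-m\ge cD_n/M$. In particular, $D_n\le2M/c$.
\end{corollary}

For noiseless neurons, $x_i=\mathrm{sgn}(\sum_jJ_{ij}\xi_j^{\mu_t}+\eta_i^{\mu_t})$, every deviation is a wrongly stored bit. Such a network can therefore beat Hebb's rule only by getting, on average, at least $cN/(M\ln M)$ bits wrong per rehearsal. Part (ii) describes the opposite extreme, in which noise drowns the information in the fluctuations.

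Moderate noise avoids both problems, because it makes a neuron's response depend on its margin while the stored bit is still correct. To show this we set $\eta=0$, draw the $\mu_t$ independently and uniformly, and give new synapses weight zero. Let $n=N-1$ and $h_i=\sum_jJ_{ij}\xi_j^{\mu_t}$.

\begin{theorem}[Noise is sufficient]
The positive constants $c,C,\kappa$ below depend only on $\alpha$.

(a) Let $\alpha<1$ and $(\ln N)^8\le M\le N^{1/10}$, with $N$ large. Start from the projection weights, that is, the minimum-norm solution of $s_i^\mu=1$. Let
\begin{equation}
x_i=\mathrm{sgn}(h_i+\zeta_i),\qquad
\Delta J_{ij}=\frac{M^{-1/4}}{n}\,(\xi_i^{\mu_t}-2x_i)\,\xi_j^{\mu_t},
\label{delta}
\end{equation}
with independent noises $\zeta_i$ uniform on $[-2,2]$. With probability at least $1-\exp(-cM^{1/4})$, we have $s_i^\mu\ge\kappa\sqrt{R_i}>0$ for all $i,\mu$ throughout the first $\exp(cM^{1/4})$ lifetimes.

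(b) Let $\alpha<2$ and fix $M\ge2$. Start from $J=0$, draw each $x_i=\pm1$ with probability $[1\pm\tanh(h_i/2)]/2$, and let
\begin{equation}
\Delta J_{ij}=\frac1{2n}\,(\xi_i^{\mu_t}-x_i)\,\xi_j^{\mu_t}.
\label{logistic}
\end{equation}
The average of $\E\,\mathcal E_p(t)$ over any one lifetime is at most $C(p^2+M^{-1/2}\ln^2M)+o(1)$ as $N\to\infty$.
\end{theorem}

These are familiar rules: Eq.~\eqref{delta} is a stochastic delta rule \cite{Diederich}, and Eq.~\eqref{logistic} is the pseudolikelihood rule \cite{Saglietti}. What Appendix 3 adds is their analysis under turnover.

Together, part (a) and the Corollary separate noisy from noiseless neurons. Fix $\alpha<1$, and take $p$ so small that $Q(\kappa/p)<\mathcal E_p^{\rm H}$. The noisy network then has no unstable bit at all. At the same $M$, every equally robust noiseless network covered by Theorem 1 averages at least of order $N^{9/10}/\ln N$ wrong bits per rehearsal.

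Part (b) shows that the order $N^2$ in Eq.~\eqref{main} is optimal. For small $p$ and a large constant $M$ it beats Hebb's rule, although $\mathcal I_k\le kM\alpha N^2\ln2$.

In summary, the requirement proposed in Ref.~\cite{KK} holds at extensive load for every rule of the form \eqref{rule}. The resource required is information about the stored patterns, delivered through deviations of the activity. Graded responses or spontaneous activity could supply it as well as noise, and a synapse that reads the subthreshold potential should be regarded as seeing a graded $x_i$. For binary neurons that respond only to the stored patterns, the alternatives are noise and recall errors.

The results have limits. They concern one-step stability at fixed $p>0$, and Theorem 1 does not cover $p=0$. Our $\delta$ is very small, so the exact information cost of a given robustness remains open. Theorem 2 assumes that the targets are available during rehearsal, and it gives exact stability only for $\alpha<1$. Finally, we have not derived the optimal noise level for the one-pass learning simulated in Ref.~\cite{KK}.

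\begin{thebibliography}{99}
\bibitem{Kasai} H. Kasai, N. E. Ziv, H. Okazaki, S. Yagishita, and T. Toyoizumi, Nat. Rev. Neurosci. \textbf{22}, 407 (2021).
\bibitem{Mongillo} G. Mongillo, S. Rumpel, and Y. Loewenstein, Curr. Opin. Neurobiol. \textbf{46}, 7 (2017).
\bibitem{Faisal} A. A. Faisal, L. P. J. Selen, and D. M. Wolpert, Nat. Rev. Neurosci. \textbf{9}, 292 (2008).
\bibitem{KK} T. Kurikawa and K. Kaneko, \emph{Fast neural noise stabilizes associative memory against slow synaptic noise}, arXiv:2611.00516 (2026).
\bibitem{GSW} E. Gardner, N. Stroud, and D. J. Wallace, J. Phys. A \textbf{22}, 2019 (1989).
\bibitem{Rubin} R. Rubin, L. F. Abbott, and H. Sompolinsky, Proc. Natl. Acad. Sci. USA \textbf{114}, E9366 (2017).
\bibitem{Basalyga} G. Basalyga and E. Salinas, Neural Comput. \textbf{18}, 1349 (2006).
\bibitem{Wei} Y. Wei and A. A. Koulakov, J. Neurosci. \textbf{34}, 15804 (2014).
\bibitem{Raman} D. V. Raman and T. O'Leary, eLife \textbf{10}, e62912 (2021).
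\bibitem{Tanabe} K. Tanabe, arXiv:2611.35518 (2026).
\bibitem{Dayan} P. Dayan and D. J. Willshaw, Biol. Cybern. \textbf{65}, 253 (1991).
\bibitem{Diederich} S. Diederich and M. Opper, Phys. Rev. Lett. \textbf{58}, 949 (1987).
\bibitem{Gardner} E. Gardner, J. Phys. A \textbf{21}, 257 (1988).
\bibitem{Baldi} P. Baldi and P. Sadowski, Neural Netw. \textbf{83}, 51 (2016).
\bibitem{ST} M. Shcherbina and B. Tirozzi, Commun. Math. Phys. \textbf{234}, 383 (2003), Theorem 3.
\bibitem{Saglietti} L. Saglietti, F. Gerace, A. Ingrosso, C. Baldassi, and R. Zecchina, arXiv:1805.10714 (2018).
\bibitem{Marton} K. Marton, IEEE Trans. Inf. Theory \textbf{32}, 445 (1986).
\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge University Press, 2018), Theorem 4.6.1.
\bibitem{CP} E. J. Cand\`es and Y. Plan, IEEE Trans. Inf. Theory \textbf{57}, 2342 (2011), Lemma 3.1.
\bibitem{CR} A. Chakrabarti and O. Regev, SIAM J. Comput. \textbf{41}, 1299 (2012).
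\bibitem{Freedman} D. A. Freedman, Ann. Probab. \textbf{3}, 100 (1975).
\bibitem{RV} M. Rudelson and R. Vershynin, Commun. Pure Appl. Math. \textbf{62}, 1707 (2009).
\end{thebibliography}

\section*{End matter}

\subsection*{Appendix 1: Reduction to a Static Problem}

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Constants $C$ depend only on $\alpha$ and $p$. We use three standard facts.

(F1) A product measure $\pi$ on $\{\pm1\}^n$ can be coupled to any measure $\pi'$ so that the expected number of differing coordinates is at most $\sqrt{n\,\KL(\pi'\|\pi)/2}$ \cite{Marton}.

(F2) Let $X$ be an $n\times P$ matrix of independent fair signs, and let $\mathcal V\subset\mathbb R^P$ be a fixed subspace of dimension at most $a$. With probability at least $1-2e^{-a}$, we have $|Xv|\le(\sqrt n+C\sqrt a)|v|$ for all $v\in\mathcal V$ \cite{Vershynin}.

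(F3) For $u\ge1$, a ball of radius $u\sqrt n$ contains at most $(Cu)^n$ points of $\mathbb Z^n$, by comparison of volumes. For $\rho<1$, the $a\times P$ matrices of rank at most $r$ and Frobenius norm at most 1 have a $\rho$-net of size at most $(C/\rho)^{r(a+P+1)+1}$ \cite{CP}.

By (F2), $\|\xi\|\le C\sqrt N$ outside an event of exponentially small probability. Hence any random matrix $L$ with bounded entries and at most $N$ rows satisfies
\begin{equation}
\E\|L\xi\|_F^2\le CN\,\E\|L\|_F^2+o(1),
\label{op}
\end{equation}
however it depends on $\xi$. The same holds for submatrices of $\xi$.

\emph{Proof of Theorem 1.} Round $\sqrt{R_i}$ up to an integer power $r_i$ of $e^{1/N}$, and put $r_i=\infty$ if $R_i=0$. The vector $(r_i)$ has entropy $O(N\ln N)$. Divide the weights and inputs of neuron $i$ by $r_i$. Since $|Q(cu)-Q(u)|\le|\ln c|$, the value of $F$ for the rescaled network is within $1/N$ of $\mathcal E_p$.

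Call a synapse old if it was not replaced during the window of $kMP$ steps. The set of old synapses is determined by $\omega$. With probability $1-o(1)$, uniformly in $M$, it has at most $2e^{-k}N^2$ members. In that case, round each rescaled old weight toward zero to a multiple of $\rho/\sqrt N$. Otherwise set the old weights to zero. By Eq.~\eqref{op}, this changes $\E F$ by at most $C\rho+o(1)$.

Let $Y$ consist of $\omega$, the deviations in the window, the $r_i$, and the rounded old weights. Iterating Eq.~\eqref{rule} from the last replacement expresses every other weight as a function of $(\xi_i,\xi_j,Y)$. The modified network therefore has the form required by the Proposition. In units of $\rho/\sqrt N$, the old weights form an integer vector of norm at most $N/\rho$. Thus (F3) gives
\[
I(\xi;Y)\le\mathcal I_k(t)+O(N\ln N)+2e^{-k}N^2\ln(Ce^{k/2}/\rho).
\]
Take $\delta_0$ from the Proposition with $\varepsilon/2$ in place of $\varepsilon$. Choose $\rho$ with $C\rho<\varepsilon/4$, and then $k$ so that the last term is below $\delta_0N^2/4$. The theorem follows with $\delta=\delta_0/2$. \qed

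The same reduction covers synapses that forget by decay,
\[
J_{ij}(t+1)=(1-\lambda)J_{ij}(t)+\Psi_{ij,t}(\xi_i^{\mu_t},\xi_j^{\mu_t},d(t),\omega).
\]
Here we require that, with probability $1-o(1)$, all $R_i$ lie in a fixed compact subinterval of $(0,\infty)$ at both ends of the window. The contribution from before the window then has row norms $O(e^{-k})$ and can be discarded by Eq.~\eqref{op}, with constants depending on that interval. This is the discrete-time form of the rule of Ref.~\cite{KK}, including its Gaussian synaptic noise, with the homeostatic factor held at its stationary value.

\emph{Proof of the Corollary.} (i) The window contains $NkMP$ binary deviations. Subadditivity and concavity of entropy give $\mathcal I_k\le NkMP\,q\ln(e/q)$. Hence $q\ln(e/q)\ge\delta/(\alpha kM)$, which implies the claim.

(ii) The information $\mathcal I_k$ is at most the expected divergence of the law of the deviations, given $(\xi,\omega)$, from any fixed law. Take independent $\mathcal N(0,D_n)$ variables as the fixed law. The chain rule and convexity of divergence give
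\[
\mathcal I_k\le\sum_{i,t'}\frac{\E(1-\xi_i^{\mu_{t'}}\bar x_i)^2}{2D_n}\le\frac{NkMP\,(1-m)}{D_n},
\]
because $0\le1-\xi_i^{\mu_{t'}}\bar x_i\le2$. Now apply Theorem 1, and use $1-m\le2$ for the last claim. \qed

\subsection*{Appendix 2: Proof of the Static Bound}

We study a small block of neurons. Step 1 removes the large singular values of its weights. Steps 2 and 3 write its fields as a predictable drift plus fresh random noise. Step 4 shows that the drift is no larger than for Hebb's rule, and Step 5 converts this into the error bound. The aim of showing that fields remain spread out on product sets resembles lower bounds in communication complexity \cite{CR}. Step 1 borrows the spectral pigeonhole argument used for regularity lemmas, and Step 4 uses Maurey's sampling idea.

Fix small $\rho,\theta>0$ and put
\[
a=\lfloor\theta N\rfloor,\qquad l_*=\lceil\rho^{-2}\rceil,\qquad K_l=\theta^{-4^l},\qquad \delta_0=\tfrac12K_{l_*}^{-8}.
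\]
In this appendix, $o(\cdot)$ refers to $N\to\infty$ followed by $\theta\to0$, at fixed $\rho$. All estimates are uniform in $Y$ and in the $f_{ij}$.

Fix a set $A$ of $a$ neurons, with complement $B$. Let $F_A$ be the average of $Q(s_i^\mu/p)$ over $i\in A$ and all $\mu$. We shall prove
\begin{equation}
\E F_A\ge\mathcal E_p^{\rm H}-e_A-o(1),\qquad e_A=C\rho+C\bigl(\E\|J_{AA}\|_F^2/a\bigr)^{1/2}.
\label{goal}
\end{equation}
Since $J_{ii}=0$, the average of $\|J_{AA}\|_F^2$ over all sets $A$ is at most $\theta a$. Averaging Eq.~\eqref{goal} over $A$, and choosing first $\rho$ and then $\theta$ small, proves the Proposition.

\emph{Step 1: removing large singular values.} Round the entries of $J_{AB}$ toward zero to multiples of $\rho/\sqrt N$, and call the result $W$. Its rows have norm at most 1, and $\|W-J_{AB}\|_F^2\le\rho^2a$. Its column $W_{\cdot j}$ is a function of $(\xi_j,\xi_A,Y)$.

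Since $\|W\|_F^2\le a$, there is a nonrandom $0\le l<l_*$ for which the singular values in $(K_l,K_{l+1}]$ have expected sum of squares at most $\rho^2a$. Put $K=K_l$. Then
\[
K_{l+1}=K^4,\qquad K\ge1/\theta,\qquad \theta\ln K=o(1).
\]
Split the singular value decomposition at $K$ and $K^4$, so that $W=S+W^{\rm mid}+W^{\rm top}$. We have $\|S\|\le K$. Moreover, $S=\Pi W=W\Pi'$ for orthogonal projections $\Pi,\Pi'$, so the rows of $S$ have norm at most 1.

The matrix $W^{\rm top}\xi_B$ has rank at most $a/K^8$. Outside an exponentially unlikely event, its Frobenius norm is at most $C\sqrt{aN}$. Approximate it to within $\rho\sqrt{aN}$ by a point $\hat O$ of a fixed net from (F3), with $\hat O=0$ on the exceptional event. The entropy of $\hat O$ is $o(N^2/K^8)$. Therefore $Y'=(Y,\hat O)$ satisfies
\begin{equation}
I(\xi;Y')\le I_0:=N^2/K^8 .
\label{info}
\end{equation}
The offset $O=\hat O+\eta_A$ is a function of $Y'$. By Eq.~\eqref{op}, replacing the fields of the block by $O+S\xi_B$ changes $\E F_A$ by at most $e_A+o(1)$.

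\emph{Step 2: local drifts.} Let $\Gamma=(Y',\xi_A)$, and let $U$ denote the uniform measure. Since $\xi_A$ and $\xi_B$ are independent, Eq.~\eqref{info} gives
\begin{equation}
\E\,\KL\bigl(\mathrm{Law}(\xi_B|\Gamma)\,\|\,U\bigr)\le I_0 .
\label{klB}
\end{equation}
Given $\Gamma$, the map $\xi_j\mapsto W_{\cdot j}$ partitions $\{\pm1\}^P$ into cells. Let $\nu_j$ be uniform on the cell containing $\xi_j$. Let $b_j^\mu$ be the mean of coordinate $\mu$ under $\nu_j$, given that the earlier coordinates agree with those of $\xi_j$. The row $b_j=(b_j^\mu)_\mu$ is a function of $(\Gamma,\xi_j)$. The column $b^\mu=(b_j^\mu)_j$ is measurable with respect to
\[
\mathcal F_\mu=\sigma(\Gamma,W,\xi_B^1,\dots,\xi_B^{\mu-1}).
\]
Conditioning $U$ on $W$ gives $\bigotimes_j\nu_j$. Apply the chain rule to Eq.~\eqref{klB}, first to $W$ and then to successive patterns. This yields
\begin{equation}
\sum_\mu\E\,\KL\bigl(\mathrm{Law}(\xi_B^\mu|\mathcal F_\mu)\,\|\,\pi_\mu\bigr)\le I_0,
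\label{chain}
\end{equation}
where $\pi_\mu$ is the product measure on signs with mean $b^\mu$.

We claim that
\begin{equation}
\Xi:=\E\sum_{j\in B}|S_{\cdot j}|^2|b_j|^2=o(aN).
\label{Xi}
\end{equation}
Fix $\Gamma$, $j$ and a cell $\mathcal C$. For $z\in\{\pm1\}^P$, let $b^\mu(z)$ be the conditional means associated with $\mathcal C$, set to zero after a prefix that does not occur in $\mathcal C$. For $|b|\le1$ we have $(\sqrt{1+b}+\sqrt{1-b})/2\le e^{-b^2/8}$. Successive conditioning therefore gives
\[
\E_U\prod_\mu\sqrt{1+b^\mu(z)z^\mu}\;e^{b^\mu(z)^2/8}\le1 .
\]
On $\mathcal C$ we have $\prod_\mu(1+b^\mu z^\mu)=1/U(\mathcal C)\ge1$. Hence $\E_U[\mathbf 1_{\mathcal C}\,e^{|b_j|^2/8}]\le1$.

Call $j$ light if $|W_{\cdot j}|\le K^2$. By (F3), at most $e^\Lambda$ cells make $j$ light, where $\Lambda=a\ln(CK^3/\rho)=o(N)$. Put $g_j=(|b_j|^2/8-\Lambda)_+$ for light $j$, and $g_j=0$ otherwise. Then $\E_Ue^{g_j}\le2$. For fixed $\Gamma$ the $g_j$ are independent under $U$. The entropy inequality $\E_{\pi}g\le\KL(\pi\|U)+\ln\E_Ue^g$ and Eq.~\eqref{klB} now give $\E\sum_jg_j\le I_0+N$.

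At most $a/K^4$ columns are not light, and we always have $|S_{\cdot j}|\le K$ and $|b_j|^2\le P$. Thus
\[
\Xi\le aP/K^2+8\Lambda a+8K^2(I_0+N)=o(aN),
\]
as claimed.

\emph{Step 3: drift plus fresh noise.} For each $\mu$, conditionally on $\mathcal F_\mu$, use (F1) to couple $\xi_B^\mu$ to a vector $y^\mu$ with law $\pi_\mu$. By Eq.~\eqref{chain} and the Cauchy--Schwarz inequality,
\begin{equation}
K^2\sum_\mu\E|\xi_B^\mu-y^\mu|^2\le CK^2\sqrt{NPI_0}\le CN^2/K^2=o(aN).
\label{couple}
\end{equation}
Next, independently over $j$, couple $y_j^\mu$ to a fair sign $z_j^\mu$ that differs from it with probability $|b_j^\mu|/2$. The vector $z^\mu$ is uniform and independent of $\mathcal F_\mu$. Given $\mathcal F_\mu$, the variables $y_j^\mu-b_j^\mu-z_j^\mu$ are independent and centered, with variances at most $2|b_j^\mu|$. Hence
\[
\sum_\mu\E|S(y^\mu-b^\mu-z^\mu)|^2\le2\,\E\sum_j|S_{\cdot j}|^2\sum_\mu|b_j^\mu|\le2\sqrt{aP\,\Xi}=o(aN).
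\]
Define the $a\times P$ drift matrix $u=Sb$. We have shown that
\begin{equation}
\sum_\mu\E|S\xi_B^\mu-u^\mu-Sz^\mu|^2=o(aN).
\label{decomp}
\end{equation}
Also $u^\mu=\E[Sy^\mu|\mathcal F_\mu]$, so Eqs.~\eqref{op} and \eqref{couple} give $\E\|u\|_F^2\le CaN$.

Call an entry of $S$ large if its modulus exceeds $N^{-1/4}$. Each row has at most $\sqrt N$ large entries. Let $\tau_i\le1$ be the norm of the remaining, small entries of row $i$, and put $\sigma_i^2=p^2+\tau_i^2$.

The cubes of the moduli of the small entries in a row sum to at most $N^{-1/4}$, and $Q(\cdot/p)$ has a bounded third derivative. Replacing the corresponding signs $z_j^\mu$ one at a time by Gaussians therefore costs $O(N^{-1/4})$. Integrating out these Gaussians, we obtain
\begin{equation}
\E F_A\ge\frac1{aP}\sum_{i\in A,\mu}\E\,Q\!\left(\frac{\xi_i^\mu u_i^\mu+\xi_i^\mu O_i^\mu+Z_i^\mu}{\sigma_i}\right)-e_A-o(1).
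\label{gauss}
\end{equation}
Here $Z_i^\mu$ is the sum of the large entries of row $i$, multiplied by fresh fair signs.

\emph{Step 4: the drift is at most Hebbian.} For random $a\times P$ matrices with rows $v_i,v_i'$, define $\langle v,v'\rangle=\E\sum_i\sigma_i^{-2}\,v_i\cdot v_i'$. We claim that
\begin{equation}
\mathcal M:=\langle u,u\rangle\le\frac{aN}{1+p^2}+o(aN).
\label{bessel}
\end{equation}
Split $B$ into $B_1$ and $B_2$ by independent fair coins, and put $u^{(r)}=\sum_{j\in B_r}S_{\cdot j}b_j^{\sf T}$. Averaging over the coins gives $\E\|u^{(r)}-u/2\|_F^2=\Xi/4$. So both $\langle u^{(1)},u^{(1)}\rangle$ and $\langle u^{(1)},u^{(2)}\rangle$ equal $\mathcal M/4+o(aN)$.

Let $S_2$ consist of the columns of $S$ in $B_2$. Given the coins, $S$, the $\sigma_i$ and column $\mu$ of $u^{(1)}$ are all $\mathcal F_\mu$-measurable. Hence $\langle u^{(1)},u^{(2)}\rangle=\langle u^{(1)},S_2y_{B_2}\rangle$. By Eq.~\eqref{couple}, we may replace $y_{B_2}$ by $\xi_{B_2}$ at a cost $o(aN)$.

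Now condition on $\Gamma$, $\xi_{B_1}$ and the coins. By Eq.~\eqref{info}, the expected divergence of the conditional law of $\xi_{B_2}$ from $U$ is at most $I_0$. By (F1), we can couple $\xi_{B_2}$ to a conditionally uniform sign matrix $X$ with $K^2\E\|\xi_{B_2}-X\|_F^2=o(aN)$. Consequently,
\begin{equation}
\mathcal M/4=\E\sum_i\sigma_i^{-2}\,(S_2)_i\cdot Xu_i^{(1)}+o(aN).
\label{half}
\end{equation}

Since $S=\Pi W$, all rows $u_i^{(1)}$ lie in the row space $\mathcal V$ of $\sum_{j\in B_1}W_{\cdot j}b_j^{\sf T}$. This space has dimension at most $a$. By locality, it is determined by the variables on which we have conditioned, even though $\Pi$ is not. Apply (F2) on $\mathcal V$ to $X$, and also to each of its $e^{O(\sqrt N\ln N)}$ submatrices with at most $\sqrt N$ rows. These submatrices account for the large entries of $S$. Outside an exponentially unlikely event, we have $|B_2|\le N/2+a$ and
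\[
(S_2)_i\cdot Xu_i^{(1)}\le\bigl(\tau_i'\sqrt{N/2}+C\sqrt a\bigr)|u_i^{(1)}|\quad\text{for all }i,
\]
where $\tau_i'$ is the norm of the small entries of $(S_2)_i$. The exceptional event is negligible, since all terms are polynomially bounded in $N$.

The term $C\sqrt a$ contributes $O(a\sqrt{aN})=o(aN)$ to Eq.~\eqref{half}. The mean of $\tau_i'^2$ over the coins is $\tau_i^2/2$, and $\tau_i^2/\sigma_i^2\le1/(1+p^2)$. The Cauchy--Schwarz inequality gives
\[
\frac{\mathcal M}4\le\sqrt{\frac N2}\,\sqrt{\frac a{2(1+p^2)}}\,\sqrt{\frac{\mathcal M}4}+o(aN),
\]
which proves Eq.~\eqref{bessel}.

\emph{Step 5: offsets do not help.} Put $v_0=[\alpha(1+p^2)]^{-1/2}$ and $\chi=-Q'(v_0)/(2v_0)$, and define
\[
g(w)=\min_v\,[Q(v+w)+\chi v^2].
\]
This function is Lipschitz and nonincreasing, with values in $[0,1]$. Its minimizers satisfy $v\ge0$. Since $r\mapsto Q(\sqrt r)$ is convex, $g(0)=Q(v_0)+\chi v_0^2$.

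Let $v_\pm$ be minimizers for $\pm w$, and let $\bar v\ge0$ be their mean. For every real $e$ we have $Q(\bar v+e)+Q(\bar v-e)\ge2Q(\bar v)$. Also $v_+^2+v_-^2\ge2\bar v^2$. Therefore
\begin{equation}
g(w)+g(-w)\ge2g(0).
\label{sym}
\end{equation}
By the definition of $g$, the average in Eq.~\eqref{gauss} is at least
\begin{equation}
\frac1{aP}\sum_{i,\mu}\E\,g\!\left(\frac{\xi_i^\mu O_i^\mu+Z_i^\mu}{\sigma_i}\right)-\frac{\chi\mathcal M}{aP}.
\label{last}
\end{equation}

Let $\Theta$ list, row by row, $\tau_i$ and the large entries of $S$, rounded to multiples of $1/N$. Using these rounded values changes the first term by $o(1)$. This holds uniformly in $O$, because $g$ is continuous and has limits at $\pm\infty$. The entropy of $\Theta$ is $O(a\sqrt N\ln N)$. Since the pattern bits are independent,
\[
\sum_{i\in A,\mu}I(\xi_i^\mu;Y',\Theta)\le I_0+O(a\sqrt N\ln N)=o(aP).
\]
By Pinsker's inequality, we may replace each $\xi_i^\mu$ in Eq.~\eqref{last} by a fresh fair sign at an average cost $o(1)$. The argument of $g$ is then symmetric, so its expectation is at least $g(0)$ by Eq.~\eqref{sym}.

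Finally, Eq.~\eqref{bessel} gives $\mathcal M/(aP)\le v_0^2+o(1)$. Expression \eqref{last} is thus at least $Q(v_0)-o(1)=\mathcal E_p^{\rm H}-o(1)$. This proves Eq.~\eqref{goal}. \qed

\subsection*{Appendix 3: Maintenance by Noisy Neurons}

Fix a neuron $i$. Let $V$ be the $P\times n$ matrix with entries $\xi_j^\mu/\sqrt n$, $j\ne i$. Its rows $V_\mu$ are unit vectors. Put $y=\xi_i$, which is independent of $V$, and $w=\sqrt n\,J_i$. The fields are $Vw$, and $R_i=|w|^2/n$. Let $E_{tj}$ indicate the replacement of synapse $j$ after step $t$, and put $D_t=\mathrm{diag}(1-E_{tj})$. Constants now depend only on $\alpha$.

\emph{Proof of Theorem 2(a).} Put $\ell=M^{1/4}\ge\ln^2N$ and $\gamma=1/(\ell P)$, so that $\lambda/\gamma=\ell^{-3}$. Each bound below fails with probability at most $e^{-c\ell}$. For small enough $c'>0$, a union bound therefore makes them hold for all neurons, all indices, and all times up to $MPe^{c'\ell}$.

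We use Freedman's inequality \cite{Freedman}. A martingale with increments bounded by $b$ and total conditional variance at most $v$ deviates by $x$ with probability at most $2\exp[-x^2/(2v+2bx)]$. Each martingale below is stopped if a previously established bound fails.

Since $\alpha<1$, the spectrum of $G=VV^{\sf T}$ lies in $[c,C]$ except with probability $e^{-cN}$ \cite{RV}. The initial state is $w_0=V^{\sf T}G^{-1}y$, so $|w_0|^2\le Cn$. As long as $\|Vw\|_\infty\le2$, the mean learning increment is $\gamma V^{\sf T}(y-Vw)$. We compare $w_t$ with the averaged process that undergoes the same replacements:
\[
u_0=w_0,\qquad u_t^+=u_t+\gamma V^{\sf T}(y-Vu_t),\qquad u_{t+1}=D_tu_t^+ .
\]
The matrix $T=I-\gamma V^{\sf T}V$ satisfies $|Tv|^2\le|v|^2-\gamma|Vv|^2$.

\emph{Neural noise has little effect.} Condition on the patterns and all replacements. Let $\Delta_r$ be the learning increment at step $r$ minus its conditional mean. Up to and including the first time at which $\|Vw_t\|_\infty>2$, any unit vector $v$ satisfies
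\[
v\cdot(w_t-u_t)=\sum_{r<t}v_r\cdot\Delta_r,\qquad v_{t-1}=D_{t-1}v,\quad v_{r-1}=D_{r-1}Tv_r .
\]
The increments are bounded by $6/\ell$. Their total conditional variance is at most $(9/\ell)\sum_r\gamma|Vv_r|^2\le9/\ell$, by telescoping. Taking for $v$ the coordinate vectors and the rows of $V$ gives
\begin{equation}
\|w_t-u_t\|_\infty\le\tfrac14,\qquad\|V(w_t-u_t)\|_\infty\le\tfrac14 .
\label{noise}
\end{equation}

\emph{No weight is large.} The propagator $\Phi_{t,r}=D_{t-1}T\cdots D_rT$ has norm at most 1, and $\E\|\Phi_{t,r}\|_F^2\le n(1-\lambda)^{t-r}$. By Markov's inequality, its norm is at most $1/2$ when $t-r=\lceil\ell/\lambda\rceil$. Hence $u_t^+$ is the image of $y$ under a matrix that is independent of $y$ and has norm at most $C(1+\gamma\ell/\lambda)\le CM$. Hoeffding's inequality gives $\|u_t^+\|_\infty\le M^2$. This includes $u_0^+=w_0$.

\emph{The norm is bounded.} Since $u_t^+-w_0=T(u_t-w_0)$, the quantity $Z_t=|u_t-w_0|^2$ obeys
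\[
Z_{t+1}\le(1-\lambda)Z_t+\lambda|w_0|^2+\sum_j(E_{tj}-\lambda)\bigl[w_{0j}^2-(u_{tj}^+-w_{0j})^2\bigr].
\]
After iteration, the martingale part has increments $O(M^4)$ and total variance $O(nM^8)$. It exceeds $n$ with probability at most $2e^{-cn/M^8}\le e^{-c\ell}$. Thus $|u_t|^2$ and $|u_t^+|^2$ are at most $Cn$.

\emph{The residual is small.} Let $e_t=y-Vu_t$ and $H=I-\gamma G$, so that $\|H\|\le1-c\gamma$. Then $e_0=0$ and
\begin{equation}
e_{t+1}=(1-\lambda)He_t+\lambda y+\sum_j(E_{tj}-\lambda)\,u_{tj}^+\,V_{\cdot j}.
\label{res}
\end{equation}
After iteration, the terms $\lambda y$ contribute the image of $y$ under a matrix that is independent of $y$ and has norm at most $C\ell^{-3}$. By Hoeffding's inequality, each coordinate of this contribution is at most $1/8$ in modulus.

To bound the martingale part, fix a column $v=V_{\cdot j}$. The matrix $H'=H+\gamma vv^{\sf T}$ is independent of $v$ and has norm at most 1. By Hoeffding's inequality, $\|H'^rv\|_\infty\le\sqrt{\ell/n}$. Moreover,
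\[
H^rv=H'^rv-\gamma\sum_{r'<r}(v^{\sf T}H^{r'}v)\,H'^{\,r-1-r'}v,\qquad\gamma\sum_{r'}|v^{\sf T}H^{r'}v|\le C .
\]
Therefore $\|H^rv\|_\infty\le C\min(\sqrt{\ell/n},e^{-c\gamma r})$. Each coordinate of the martingale obtained by iterating Eq.~\eqref{res} has increments at most $CM^2\sqrt{\ell/n}\le1/\ell$. Its total variance is at most
\[
C\lambda n\sum_r\min(\ell/n,e^{-2c\gamma r})\le C(\lambda/\gamma)\,\ell\ln n\le C/\ell .
\]
So each coordinate is at most $1/8$ in modulus, and $\|e_t\|_\infty\le1/4$.

With Eq.~\eqref{noise}, this gives $\|Vw_t-y\|_\infty\le1/2$. The fields therefore never leave $[-2,2]$ within the time considered. Thus $s_i^\mu\ge1/2$ and $0<R_i\le C$ throughout. \qed

\emph{Proof of Theorem 2(b).} We adapt the potential in the classical perceptron convergence proof. Shcherbina and Tirozzi's proof of Gardner's formula \cite{ST} implies the following. If $\kappa>0$ and $\alpha\,\E(\zeta+\kappa)_+^2<1$ for a standard Gaussian $\zeta$, then with probability $1-o(1)$ some vector of norm $\sqrt n$ has inner product at least $\kappa$ with every $y_\mu V_\mu$. Such a $\kappa$ exists for each $\alpha<2$. Condition on patterns for which this holds. Rescaling gives a vector $v$ with $y_\mu V_\mu\cdot v\ge\ln M$ for all $\mu$ and $|v|^2\le Cn\ln^2M$.

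Let $\mathcal L(s)=\ln(1+e^{-s})$. When the rehearsed pattern has stability $s$, the rule adds $y_\mu V_\mu$ to $w$ with probability $-\mathcal L'(s)$, and otherwise does nothing. By convexity of $\mathcal L$, the expected change of $Z=|w-v|^2$ is at most
\[
-2\mathcal L'(s)\bigl(s-\ln M+\tfrac12\bigr)\le2\mathcal L\bigl(\ln M-\tfrac12\bigr)-2\mathcal L(s)\le4/M-2\mathcal L(s).
\]
Let $L_t=P^{-1}\sum_\mu\mathcal L(s_i^\mu(t))$. Including turnover, we obtain
\[
\E Z_{t+1}\le(1-\lambda)\bigl(\E Z_t+4/M-2\E L_t\bigr)+\lambda|v|^2 .
\]
Since $Z_0=|v|^2$, induction gives $\E Z_t\le|v|^2+4P$. Hence $\E R_i\le C\ln^2M$. Summing the recursion over $MP$ consecutive steps shows that the average of $\E L_t$ is at most $CM^{-1}\ln^2M$.

A stability below $\frac12\ln M$ has $\mathcal L\ge\frac12M^{-1/2}$. The average fraction of such stabilities is therefore at most $CM^{-1/2}\ln^2M$. For the others, $Q(x)\le x^{-2}$ bounds the contribution to $\mathcal E_p$ by $4p^2R_i/\ln^2M$, whose expectation is at most $Cp^2$. \qed

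\end{document}
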